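# Minimum-Cost Flows and Circulations in Strongly Polynomial Expected Time $O(m^{7/4+\varepsilon})$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Several problems in program and circuit testing reduce to minimum-cost flow problems with lower and upper bounds on the edges. For arbitrary bounds and costs, the published running times that do not depend on the size of the data are at least quadratic on sparse graphs. This paper gives a randomized, strongly polynomial algorithm with expected running time $O(m^{7/4+\varepsilon})$, for any fixed $\varepsilon>0$, on graphs with $m$ edges and no negative cycle of infinite capacity. Bounds and costs may be arbitrary real numbers, and the answer is always exact.

## 1. Testing Sets, Minimum Flows, and the Size of the Data

A test suite can be viewed as a flow: each test is a path, and the flow on an edge counts how often that edge is exercised. Let $G$ be a directed graph with $n$ vertices, $m$ edges, a source and a sink. Each edge $e$ has a cost and bounds $0\le l(e)\le u(e)\le\infty$. Aho and Lee [1987] reduced their testing problems to the following three.

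**Problem $F_1^{(0)}$.** Minimize the value of a feasible flow.

**Problem $F_2^{(0)}$.** Minimize the value and, subject to that, the cost.

**Problem $F_3^{(0)}$.** Minimize the cost.

The corresponding circulation problems are $C_i^{(0)}$. The most general is $C_3^{(0)}$, the minimum-cost circulation problem. For unit lower bounds, the running times of Aho and Lee depend only on $m$ and $n$. For general bounds, their times for the problems with costs also depend on $L=\sum_e l(e)$.

Tardos [1985] showed that no dependence on the data is necessary. Galil and Tardos [1986] obtained the bound $O(n^2(m+n\log n)\log n)$. Orlin [1993] obtained $O(m(m+n\log n)\log n)$, and $O(n(m+n\log n)\log n)$ when there are no upper bounds. To our knowledge, no subquadratic strongly polynomial bound has been published for sparse graphs.

In contrast, polynomially bounded integer data can be handled in time $m^{1+o(1)}$ [Chen et al., 2022]. Dadush, Orlin, Sidford, and Végh [2025] used this to improve the strongly polynomial $O(mn)$ maximum-flow bound of Orlin [2013] on structured networks. Our main result is:

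**Theorem 1.1.** Fix $\varepsilon>0$. Let $G$ have arbitrary real bounds and costs, and no negative cycle of infinite capacity. There is a Las Vegas algorithm that finds a minimum-cost circulation, or reports that no circulation exists, in expected time $O(m^{7/4+\varepsilon})$.

Time counts operations on $O(\log m)$-bit words and arithmetic operations on real numbers. Real numbers are only added, subtracted, compared, multiplied by small integers, and halved. On rational input their length therefore stays polynomial.

The theorem improves Orlin's general bound at every density. It improves his bound for graphs without upper bounds when $m\le n^{4/3-\Omega(1)}$.

Like Orlin [1993], we contract edges known to be tight, starting with the largest demands. We treat $m^{1/2}$ demands at a time. For each such group we pass through the magnitudes of the costs from large to small, keeping only the edges that may still carry a large flow.

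- When few edges are kept, a random guess lets us skip many magnitudes at once.
- When many are kept, we approximate the costs by a vector with few nonzero entries and use a special algorithm. An edge kept through many magnitudes is not examined at those magnitudes again, so this case is rare.

Section 2 collects definitions and known results. Section 3 gives nearly optimal algorithms for the cases in which either the costs or the demands are small integers. We need both as subroutines and know of no published source for them. Sections 4 and 5 develop the remaining tools, Section 6 gives the main algorithm, and Section 7 returns to the problems above.

## 2. Balancing Problems

As in Aho and Lee's balancing, first put $l(e)$ units on each edge. This leaves a demand at each vertex. Next, replace each edge $(v,w)$ of finite remaining capacity $\bar u$ by a new vertex of demand $\bar u$. The new vertex has an edge from $v$ with the old cost and a free edge from $w$, and the demand of $w$ is lowered by $\bar u$. We obtain an instance of size $O(m)$ of the following problem.

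**Problem B.** *Balancing.* Given real costs $c$ and demands $d$, find a cheapest *flow*, that is, a vector $x\ge0$ on the edges with net inflow $d$.

### 2.1. Conventions

An instance is *proper* if it has a flow and no negative cycle. For a *potential* $y$ on the vertices, the vector $\nabla y(v,w)=y_v-y_w$ is a *tension*, and $c_y=c+\nabla y$ is the *slack*. A pair $(x,y)$ is *optimal* if $x$ is a flow, $c_y\ge0$, and $c_y=0$ on the support of $x$. To *solve* an instance is to find such a pair.

To *add a root* is to join a new vertex to the others, in both directions, by edges of cost $1+\sum|c_e|$. No optimal flow of a proper instance uses these edges.

From now on $m$ is a large power of two, within a constant factor of the input size, that bounds the numbers of vertices and edges. Fix a large constant $J$ and put $N=m^{1/J}$. We use the following notation.

- $\hat O(f)$ means $f\cdot m^{O(1/J)}$, with an absolute constant in the exponent.
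- A number is *moderate* if it is bounded by a polynomial in $m$, whose degree may depend on $J$.
- $a\lesssim b$ means $a\le Pb$ for a moderate $P$.

Moderate ratios of real numbers are rounded by binary search. We shall apply the theorems of Section 3 to graphs of size at least $m^{1/2}$, padding if necessary, which does not change the meaning of these terms.

All randomized steps succeed with probability $1-m^{-C}$, for a constant $C$ of our choice. We check the final pair for optimality, and restart after a failed check or an overlong run. The analysis may therefore assume that these steps succeed.

We often use *conformal decomposition*. If $x,x'\ge0$, then $x'-x$ is a sum of paths and at most $m$ cycles. A path or cycle of value $t$ has $x'\ge t$ on its forward edges and $x\ge t$ on its backward edges. The total value of the paths is at most the $\ell_1$ distance between the net inflows of $x$ and $x'$.

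### 2.2. Known results

The following hold for some $\gamma=m^{o(1)}$ when all data are moderate integers. In Facts 2–4, the graph has positive edge weights $w$, edges can be traversed in either direction, and edges are inserted and deleted. These three structures are deterministic and process $t$ updates in time $\gamma(m+t)$.

**Fact 1** [van den Brand et al., 2023; Bernstein, Nanongkai, and Wulff-Nilsen, 2022]. A minimum-cost flow problem with $s$ edges can be solved, with integer flow and potential, in time $\gamma s$. A negative cycle can be detected in the same time.

**Fact 2** [Chen et al., 2024, Section 3]. Let the edges also have gradients $g$. After each update one can obtain a closed walk whose ratio of gradient to weight is within a factor $\gamma$ of the minimum over all circulations. The walk is given as at most $\gamma$ edges and paths of an explicitly maintained forest, whose edges are copies of edges of the graph.

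**Fact 3** [Kyng, Meierhans, and Probst Gutenberg, 2024, Theorem 1.1 and Section 4.3]. For a changing vertex set $A$, one can maintain a graph on a superset of $A$, of size at most $\gamma(|A|+1)$, that increases distances within $A$ by a factor of at most $\gamma$. It embeds in the given graph: its vertices are copies of given vertices, and each of its edges is at least as long as the distance between the originals of its ends.

**Fact 4** [van den Brand et al., 2024, Sections 4 and 5]. One can maintain a weighted forest, of hop diameter at most $\gamma$, on a superset of the vertices. For any two disjoint vertex sets, their minimum cut in the forest is between $1$ and $\gamma$ times their minimum cut in the graph. Given gradients, one can also obtain after each update a forest edge whose cut, measured by the weight of that edge, has a ratio of gradient to weight within a factor $\gamma$ of the minimum over all tensions.

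We also use dynamic trees [Sleator and Tarjan, 1983] and fully dynamic maximum spanning forests [Holm, de Lichtenberg, and Thorup, 2001], both with polylogarithmic amortized time.

Finally, for a vertex set $Y$ in a directed graph, the method of Cohen [1997] estimates, within a factor of two, how many members of $Y$ each vertex reaches. It also gives each vertex a uniformly random one of those members. It takes nearly linear time.

## 3. Algorithms for Moderate Costs or Moderate Demands

The two algorithms of this section are dual to each other. They adapt the interior-point method of Chen et al. [2022]. Contracting or deleting edges within that method appears in Chen et al. [2024] and van den Brand et al. [2024]. Updating only a random sample of a path appears in Bernstein, Probst Gutenberg, and Saranurak [2021].

### 3.1. Sampling a short solution

Write $\|v\|=\sum_e w_e|v_e|$. The *data* is a moderate integer vector $r$ on a set of *sites*. There are two cases.

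- In the *flow case*, the sites are the vertices. A *solution* is a signed edge vector with net inflow $r$, and $\mathcal L$ is the space of signed circulations.
- In the *tension case*, the sites are the edges. A solution is a vector $r+\nabla\pi$, and $\mathcal L$ is the space of tensions.

Let $opt$ be the least norm of a solution, and put $\Gamma=(6\gamma^2)^{J+1}=m^{o(1)}$. A random integer vector $X$ *samples $v$ at scale $W$* if
$$\mathbf E X_e=w_ev_e/W,\qquad \mathbf E\textstyle\sum_e|X_e|\le1,\qquad |X_e|\le\Gamma .$$
This implies $\|v\|\le W$.

**Lemma 3.1.** Let a changing set of sites of a dynamic graph $G$ be marked. In amortized time $\gamma^{O(1)}$ per update we can maintain a graph $H$, the *compression* of $G$, that contains the marked sites and has size $O(\gamma)$ times one more than their number. For data supported on the marked sites:

i) $opt_H\le2\gamma^2opt_G$;

ii) a linear map $\Lambda$ sends solutions in $H$ to solutions in $G$, and for each edge $f$ of $H$ we can sample $\Lambda\mathbf 1_f$ at scale $w_f$ in expected amortized time $\gamma^{O(1)}$.

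The samples have entries in $\{0,\pm1\}$. In the flow case, a sample has at most one nonzero entry. In the tension case, each edge of $G$ can occur for at most $\gamma$ choices of $f$.

*Proof.* In the flow case, use Fact 3 and multiply the weights by $2\gamma$. An optimal solution is a sum of paths between marked vertices, which gives (i).

For (ii), keep the structure of Fact 2 with zero gradients. Temporarily join the originals of the ends of $f$ by an edge of weight $1$ and gradient $-1$. Remove this edge from the returned walk, and divide the rest by the net number of times the edge was used. The result is a unit flow of weight at most $w_f$, which we take as $\Lambda\mathbf 1_f$. (Take zero if the originals coincide.) Dynamic trees let us select one edge of the walk with the required probability, or none.

In the tension case, apply Fact 4 to the unmarked edges. Let $H$ consist of the marked edges and all forest paths between their ends. An update of the forest or of the marks changes $H$ along $O(1)$ such paths. The map $\Lambda$ fixes the marked edges and sends a forest edge to its signed cut among the unmarked edges. Part (i) follows by applying Fact 4 to the level sets of a potential.

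To sample the cut of $f$, choose $\xi$ uniformly in $(0,w_f]$ and list the crossing edges of weight at least $\xi$. For this, keep a maximum spanning forest of the unmarked edges together with the forest edges, the latter having infinite weight. Delete $f$, and then its successive replacements, which arrive in order of decreasing weight. Afterwards restore them. □

**Lemma 3.2.** Consider $Q$ operations, each a change of one weight, a change of one data entry, or a query, with a solution existing at each query. They can be processed in expected time $\hat O(m+Q)$ so that each query returns a number $W\ge opt$ and, if $W>0$, a sample of some solution at scale $W$. For all but $(m+Q)m^{o(1)}/N$ queries, $W\le\Gamma\,opt$.

*Proof.* We keep instances $(G_i,r_i)$ for $i=0,\dots,J$, the first being the given one. Put $T_i=m/N^i$. Time at each level is divided into epochs.

An edge is *touched* if it has been inserted, deleted, or changed in the current epoch. In the tension case we mark the touched edges, and a change of data counts as a change of the edge. In the flow case we mark the ends of touched edges and the vertices whose data has changed.

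The *relaxed problem* ignores the touched edges and the data at the marked sites. Its optimum is at most $opt_i$, and it never increases during an epoch.

Level $i$ stores a solution $v_i$ of its relaxed problem. An entry of $v_i$ is dropped when its edge is touched. In the tension case the level also stores the potential $\pi_i$ that produced $v_i$. Let $G_{i+1}$ be the compression of $G_i$. Let $r_{i+1}$ be what remains on the marked sites, namely $r_i$ minus the net inflow of $v_i$, or $r_i+\nabla\pi_i$. If $v'$ is a solution at level $i+1$, then $v_i+\Lambda v'$ is one at level $i$. Moreover
$$opt_{i+1}\le2\gamma^2(opt_i+\|v_i\|).\tag{1}$$

A query counts as an operation at every level. On a query we visit the levels in order.

1. Level $i$ starts a new epoch if level $i-1$ has just recomputed $v_{i-1}$, or if its own epoch has had $T_i$ operations. The new data caused by a recomputation is not counted as operations.
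2. Level $i$ recomputes an optimal $v_i$, by Fact 1, at the start of an epoch and whenever $T_{i+1}$ operations have passed since it last did so.

Since $T_J=1$, level $J$ then has no marks, and the lifted $v_i$ add up to a solution.

Return $W=\sum_i\|v_i\|$. Choose an entry $f$ of some $v_i$ with probability $w_f|v_{i,f}|/W$, and put on it a token of the same sign. Replace each token by a sample from Lemma 3.1, level by level, until $G_0$ is reached. This samples the solution at scale $W$.

Each level sees at most $Q'=\gamma^{O(J)}(m+Q)$ operations, since every removal of a mark is preceded by its placement. By induction, level $i$ has $O(Q'/T_i)$ epochs and $O(Q'/T_{i+1})$ recomputations. For $i\ge1$, the graph $G_i$ has size $O(\gamma T_{i-1})$ at each recomputation. The time bound follows.

Call a query *stale* at level $i$ if the relaxed optimum is below half of its value at the last recomputation. That optimum is a moderate integer and does not increase. Each epoch therefore has $O(T_{i+1}\log m)$ stale queries, and there are $O(Q'\log m/N)$ in all. For a query that is stale at no level, $\|v_i\|\le2\,opt_i$ for all $i$, and (1) gives $W\le\Gamma\,opt$. □

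By scaling, the lemma also applies to multiples of a fixed fraction with moderate denominator.

### 3.2. Retiring edges

Let $a,b\ge0$ be unknown edge vectors with $a\cdot b=0$. They will be an optimal slack and an optimal flow, in one order or the other. We shall *retire* edges, intending to retire only edges with $a_e=0$. Assume the following, for a moderate $P\ge m^{10}$.

(H1) Each $a_e$ is zero or lies in $[1/m,P]$. We know a moderate integer vector $a^0$ with $a-a^0\perp\mathcal L$.

(H2) Suppose that only edges with $a_e=0$ are retired. Then for each unretired $e$ with $b_e>0$ there is a $\{0,\pm1\}$-vector $\chi\perp\mathcal L$, zero on the retired edges, with $\chi\cdot b=b_e$.

Let $Z$ be a large power of $m$, and put
$$q=\frac1{12\Gamma},\qquad \zeta=\frac q{6\gamma\Gamma},\qquad \omega=\frac1{8m^2Z},\qquad \eta=\frac{\omega}{m^2P}.$$
Data $r$ *represents $b/\delta$* if it has a solution $b'$ with $|b'_e|\le P$ on all edges and $|b'_e-b_e/\delta|\le\eta$ on the unretired edges.

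We keep numbers $z_e$, initially $1/P$, and retire $e$ for good when $z_e\ge Z$. An unretired edge has $p_e=w_e=(1\pm\zeta/2)/z_e$. A retired edge has $p_e=0$ and $w_e=\eta$. The gradient is $g=a^0-p$. This state persists from one call of the following algorithm to the next.

**Algorithm 1.** *Retiring edges.* The input is data representing $b/\delta$.

1. Using Fact 2 or Fact 4, obtain a cycle or cut $v\in\mathcal L$ and its reported weight $W\ge\|v\|$. If $g\cdot v\le-qW/\gamma$, let $X$ sample $v$ at scale $W$, as in Lemma 3.1, and go to Step 3.
2. Query Lemma 3.2 for $W$ and $X$. If $W\le\omega$, stop.
3. For each unretired $e$ with $X_e\ne0$, set $z_e\leftarrow\max(1/P,\ z_e+\zeta X_e/w_e)$. Update the weights and gradients, and go to Step 1. □

**Lemma 3.3.** Consider a sequence of calls whose number and total data support are $\hat O(m)$ as long as only edges with $a_e=0$ are retired. With high probability no other edge is ever retired, and each call ends with $b_e\le\delta/2m$ on all unretired edges. The expected total time is $\hat O(m)$.

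*Proof.* When a call stops, some solution $v$ has $|v_e|\le2Z\omega$ on the unretired edges. For $\chi$ as in (H2) we have $\chi\cdot v=\chi\cdot b'$. Hence $b_e/\delta\le m(\eta+2Z\omega)\le1/2m$.

Now consider the process up to the first wrong retirement, and let
$$\Psi=\sum_e\big(a_ez_e+\ln(2Z/z_e)\big)\ge0 .$$
Initially $\Psi=O(m\log m)$. Raising $z_e$ to $1/P$ does not increase $\Psi$. Use $-\ln(1+t)\le-t+t^2$ and the fact that $a-p$ vanishes on the retired edges. A step that samples $v$ at scale $W$ then changes $\Psi$ in expectation by at most
$$\zeta\,(a-p)\cdot v/W+3\Gamma\zeta^2 .\tag{2}$$
The last term also absorbs the rounding of all numbers to $O(\log m)$ bits. Put $\mu=\zeta q/2\gamma=3\Gamma\zeta^2$. For a step chosen in Step 1 we have $(a-p)\cdot v=g\cdot v$, so (2) is at most $-\mu$.

In Step 2 we know that $|(a-p)\cdot\xi|\le q\|\xi\|$ for all $\xi\in\mathcal L$, and $v-b'\in\mathcal L$. Since $a\cdot b=0$, the choice of $\eta$ gives $(a-p)\cdot b'\le-\|b'\|+6\omega/m$. As $W>\omega$,
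$$(a-p)\cdot v\le(a-p)\cdot b'+q(\|b'\|+W)\le-opt/2+2qW .$$
So (2) is at most $-\mu$ when $W\le\Gamma\,opt$, and at most $\zeta$ in any case.

Let $\tau$ be the number of steps, truncated at an arbitrary bound. A step changes at most one weight in expectation. By Lemma 3.2, the expected number of steps with $W>\Gamma\,opt$ is at most $(\hat O(m)+2\mathbf E\tau)\,m^{o(1)}/N$. Since $1/\mu=m^{o(1)}$ and $N=m^{1/J}$, summing (2) gives
$$\mathbf E\Psi_\tau+\tfrac\mu2\,\mathbf E\tau=\hat O(m).$$
This bounds the time. A wrong retirement makes $\Psi\ge Z/m$, so it has probability $\hat O(m^2/Z)$. □

### 3.3. Moderate costs

**Theorem 3.1.** A proper instance with moderate integer costs and real demands can be solved in expected time $\hat O(m)$. The flow found is supported on a forest.

*Proof.* Make the costs nonnegative by Fact 1, and add a root. Replace $c_e$ by $2m^2c_e+\xi_e$, with $\xi_e$ uniform in $\{1,\dots,2m\}$. An optimal flow for the new costs is optimal for the old ones.

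The new optimum is unique with probability at least $1/2$, by the isolation argument of Gamarnik, Shah, and Wei [2012]. Indeed, two optimal basic flows have different supports. Given the other costs, at most one value of $\xi_e$ admits optimal flows both with and without $e$. We repeat the algorithm until its answer is verified.

Suppose that the optimum $x^*$ is unique. Its support is then a forest. Every residual cycle that uses an edge outside the support costs at least $1$, so lowering the costs of those edges by $1/m$ creates no negative cycle. Hence some optimal slack $s^*$ is at least $1/m$ outside the support. It is moderate, because every edge lies on a directed cycle.

Use the flow case with $a=s^*$, $a^0=c$ and $b=x^*$. The fundamental cuts of the forest give (H2).

Before each call, collect the total demand of each component of the retired edges at one of its vertices. Let $\delta$ be the largest absolute total. Divide the totals by $\delta$, round them toward zero to multiples of $\eta/2m$, and correct their sum at one vertex. This data represents $x^*/\delta$: adjust $x^*/\delta$ on the retired edges, and send the rounding errors along a spanning tree.

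By Lemma 3.3, each call at least halves $\delta$. A given component thus has nonzero rounded demand in $O(\log m)$ calls, and fewer than $2m$ components ever exist. (This count is Orlin's.) The total support is therefore $O(m\log m)$.

When $\delta=0$, the flow $x^*$ is the unique flow on the retired forest. Fact 1, applied to its residual graph, supplies the potential. □

In particular, we can find a maximum flow from given supplies to given demands in time $\hat O(m)$. Give the edges cost zero, and let a new vertex, attached by edges of cost one, absorb the rest.

### 3.4. Making the costs sparse

For an edge $f$ of a spanning tree, let $load(f)$ be the weight of its fundamental cut. Other edges have load zero. The next lemma is a form of results of Räcke [2008] and Madry [2010], and the proof is Madry's construction. Its purpose here is to produce a spanning tree of the graph itself.

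**Lemma 3.4.** Let a connected graph have $s$ edges, with moderate weights that are at least $1$. In time $\hat O(s)$ one can draw a spanning tree with $\mathbf E\,load(f)\le\lambda w_f$ for all $f$, where $\lambda=(\log m)^{O(J)}$.

*Proof.* Put $K=\lceil N\log^5m\rceil$. Start with $z_f=1$, and do the following $K$ times.

Give $f$ the length $(z_f+\|z\|_1/s)/w_f$. Find a low-stretch spanning tree [Abraham and Neiman, 2019], repeating each edge $\lceil sz_f/\|z\|_1+1\rceil$ times. The sum of weight times tree distance over all edges equals the sum of length times load. So $\rho_f=load(f)/w_f$ satisfies
$$\sum_f z_f\rho_f\le A\|z\|_1,\qquad \sum_f\rho_f\le As,\qquad A=O(\log^2m).$$

Take as roots the ends of the edges with $\rho_f>K$, and the branch vertices of the subtree joining them. If there are no such edges, take one arbitrary root. On each path between consecutive roots, delete an edge of least load. This leaves a forest with one root in each component.

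For a forest edge $f$, let $Y_f$ be the part of its component that $f$ separates from the root. The cut of $Y_f$ has weight at most $2\rho_fw_f$. Multiply $z_f$ by $1+\rho_f/K$ for each forest edge.

At the end $\|z\|_1\le se^A$, while $z_f\ge2^{\sum\rho_f/K}$, summed over the forests that contain $f$. Choose one of the $K$ forests at random. The expected weight of the cut of $Y_f$, taken as zero if $f$ is absent, is $O(A)w_f$.

Contract the forest. If more than one vertex remains, there are $O(As/K)$ of them. The sampling of Benczúr and Karger [2015] then leaves at most $s/N$ edges. It preserves expected weights, and preserves all cuts within a factor of two. Draw a tree of the sampled graph recursively, with factor $\lambda'$, and add it to the forest.

An edge between components has expected load at most $2\lambda'$ times its weight. The load of a forest edge $f$ is at most the weight of the cut of $Y_f$ plus the loads of the new tree edges in that cut. So each of the at most $J+1$ levels of recursion loses a factor $O(A)$. □

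Call an edge vector *$(t,\tau)$-sparse* if it is the sum of a tension, a vector whose support has weight at most $t$, and a vector with entries at most $\tau$ in absolute value.

**Lemma 3.5.** Given $h$ and $t$ on a graph with $s$ edges, we can find in time $\hat O(s)$ a vector $h'$, differing from $h$ by a tension, and an edge set $F$ of weight at most $2\lambda t$, such that:

i) if $h$ is $(0,\tau)$-sparse, then $|h'_e|\le s\tau$ for all $e$;

ii) with high probability, if $h$ is $(t,\tau)$-sparse, then $|h'_e|\le s\tau$ for all $e\notin F$.

*Proof.* Draw a tree in each component by Lemma 3.4, and let $h'$ vanish on the trees. Then $h'_e$ is the signed sum of $h$ around the fundamental cycle of $e$, which gives (i).

The edges whose cycles meet the exceptional support have expected weight at most $\lambda t$. Let $F$ hold the largest entries, up to weight $2\lambda t$. Then (ii) holds with probability at least $1/2$. Among $O(\log m)$ trials, keep the one whose largest entry outside $F$ is smallest. □

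We also need a version whose time depends only on the support of $h$.

**Lemma 3.6.** Let a graph with unit weights undergo edge deletions. Given $t$ and a vector $h$ with $s$ nonzero entries, we can *thin* $h$ in amortized time $\hat O(s+t+1)$. The result is a vector $\bar h$ with $m^{o(1)}t$ nonzero entries, and a number $\bar\tau$ such that $\bar h-h$ is $(0,\bar\tau)$-sparse. If $h$ is $(0,\tau)$-sparse, then $|\bar h_e|\le m^4\tau$. With high probability, if $h$ is $(t,\tau)$-sparse, then $\bar\tau\le m^4\tau$.

*Proof.* Mark the support of $h$, and form the compression $H$ of the tension case.

Suppose that $h=\nabla\pi+h_1+h_2$ shows $h$ to be $(t,\tau)$-sparse. Remove the marked edges and the support of $h_1$. On each remaining component, $\pi$ varies by at most $m\tau$. By Fact 4, forest edges of total weight at most $2\gamma t$ separate each component from the rest. Give each remaining piece of the forest a fixed value of $\pi$ from the component that it meets. This shows that $h$ is $(3\gamma t,3m\tau)$-sparse on $H$.

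Apply Lemma 3.5 on $H$ with $3\gamma t$. Let $\bar h$ be the image under $\Lambda$ of the entries in $F$, listing the cuts in full. Let $\bar\tau$ be $\gamma$ times the largest entry outside $F$. □

### 3.5. Moderate demands

**Theorem 3.2.** A proper instance with real costs and moderate integer demands can be solved in expected time $\hat O(m)$.

*Proof.* Add a root. Replace $d$ by $md+(1,\dots,1,1-n)$, where $n$ is now the number of vertices. An optimal tree for the new demands is feasible for the old ones, so an optimal potential $y^*$ serves for both. No proper vertex subset now has total demand zero. An integer optimal tree flow $x^*$ therefore has a connected spanning support.

Use the tension case with $a=x^*$ and $b=s^*=c_{y^*}$. For $a^0$, route the demands on any spanning tree, allowing negative values. An edge $e$ and a path in the support of $x^*$ form the cycle needed in (H2). All vectors below are restricted to the unretired edges.

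We keep a bound $\delta\ge\max s^*_e$, initially $m\max|c_e|$. Put
$$t_i=m/N^i\ \ (i\le J),\qquad t_{J+1}=0,\qquad \sigma=\eta\delta/2m^{5(J+1)}.$$
We also keep a stack of vectors $h_0=c,h_1,\dots$, where $h_{i+1}$ was obtained by thinning $h_i$ with $t_{i+1}$. Adding up the numbers $\bar\tau$ gives a bound $\tau_i$ such that $h_i-s^*$ is $(0,\tau_i)$-sparse. Call $h_i$ *usable* if $\tau_i\le m^{5i}\sigma$. Lemma 3.6 gives:

($*$) If $h_i$ is usable and $h_{i+1}$ is not, then more than $t_{i+1}$ of the edges that were unretired when $h_{i+1}$ was made have $s^*_e>\sigma$.

In each phase, remove the first unusable vector and its successors. Then thin repeatedly until the result is unusable or $h_{J+1}$ is reached. There are two outcomes.

Suppose that $h_{J+1}=0$ is usable. Then (H2) gives $s^*_e\le m\tau_{J+1}\le\delta/2$. Set $\delta=m\tau_{J+1}$, and stop if this is zero. If it is not zero, $h_{J+1}$ has become unusable.

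Otherwise let $h_i$ be the last usable vector. Thin it once more, with $t$ equal to its number of nonzero entries. This adds no error, and makes all entries at most $2m^4\delta$. Divided by $\delta$ and rounded, the result represents $s^*/\delta$. The required bound on the retired edges holds because the unretired graph is connected. Call Algorithm 1 and halve $\delta$.

It remains to bound the work and the supports. The cost of making $h_{i+1}$ is $\hat O(t_i)$, and so is the support of a call made with $h_i$. When $h_{i+1}$ is the first unusable vector, charge these amounts, and those of its successors, to the edges in ($*$). Each edge pays $\hat O(1)$.

An unretired edge has $\sigma<s^*_e\le\delta$ in only $O(\log m)$ phases. After its retirement it is charged at most once for each $i$. The total is therefore $\hat O(m)$, and Lemma 3.3 applies.

At the end, the unretired edges are tight and connected, so they determine $y^*$. Fact 1 finds a flow on them. □

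## 4. Approximate Solutions

A pair $(x,y)$ is *$\alpha$-optimal* if $x$ is a flow, $c_y\ge-\alpha$ on all edges, and $c_y\le\alpha$ on the support of $x$. The least such $\alpha$ for a given $y$ is $err(y)$. It can be found, together with $x$, by a binary search over the slacks using Theorem 3.1.

To *prune* with an $\alpha$-optimal pair $(x,y)$ and a threshold $\theta$, form the graph consisting of the edges with $c_y\le2m\alpha$ and the reversals of the edges with $x_e>\theta$. Keep only the original edges that lie on a cycle of this graph. The following is a form of the proximity argument of Tardos [1985].

**Lemma 4.1.** Let $(x,y)$ and $(x',y')$ be $\alpha$-optimal.

i) Every edge in the support of $x'$ has $c_y\le2m\alpha$.

ii) Pruning with $(x,y)$ keeps every edge with $x'_e>2m\theta$.

iii) Every edge kept has $c_{y'}\le5m^2\alpha$.

*Proof.* A conformal cycle of $x'-x$ has cost at most $m\alpha$, as measured by $y'$. Measured by $y$, each of its edges contributes at least $-\alpha$. This gives (i).

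In (ii), either $x_e>\theta$, or $e$ is a forward edge of a conformal cycle of value greater than $\theta$. By (i), $e$ is kept in both cases.

In (iii), the cycle through the edge costs at most $2m^2\alpha$. Its backward edges have $c_{y'}\le2m\alpha$, by (i) with the pairs exchanged. □

**Lemma 4.2.** Let $\alpha=err(y)$, and let $R$ be moderate. In time $\hat O(\text{size})$ we can *refine $y$ by $R$*. Either we find an $(\alpha/R)$-optimal pair, or we find that some cycle has cost at most $-\alpha/R$, so that every potential has error at least $\alpha/mR$.

*Proof.* We may assume $\alpha>0$. Cap the slacks at $4m\alpha$ and round them up to multiples of $\alpha/R$. A negative cycle for these costs contains no capped edge, and so is a cycle as claimed. If there is none, apply Theorem 3.1. By conformal decomposition against the old flow, the new flow uses no capped edge. Add the new potential to $y$. □

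## 5. Balancing Problems with Few Special Vertices

Call an edge *costly* if its cost is nonzero. Call a vertex *special* if it has nonzero demand or is an end of a costly edge. The other vertices are *auxiliary*.

**Theorem 5.1.** Let $m^{1/2}\le k\le m^{3/5}$. A proper instance with $M\le m$ edges, at most $k$ costly edges, and at most $k$ special vertices can be solved in expected time $\hat O(M\sqrt k+k^2)$.

### 5.1. Links and kernels

Add a root joined only to the special vertices, and regard it as special. Perturb the demands of the special vertices symbolically, as in Theorem 3.2 but by an infinitesimal amount, so that no proper subset of them sums to zero. The support of every flow now connects all special vertices.

A *link* is a pair $(u,v)$ of special vertices joined by a path of zero-cost edges whose interior vertices are auxiliary. We specify a potential only on the special vertices, with value zero at the root. An auxiliary vertex receives the least value among the special vertices that reach it through auxiliary vertices. Auxiliary vertices that are not reached are set aside, and receive a very large value at the end.

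A potential of error $\alpha$ has $y_v-y_u\le m\alpha$ on every link. Conversely, if it has error $\alpha$ when the links are regarded as edges, its error in the graph is at most $2\alpha$. Lemma 4.1(i) and the connectedness of supports give
$$\|y-y'\|_\infty\lesssim err(y)+err(y'),\qquad err(y')\le err(y)+2\|y-y'\|_\infty .\tag{3}$$
In particular, the optimal potential $y^*$ is unique. It suffices to find it, since it is also optimal for the unperturbed demands, and Theorem 3.1 then gives a flow.

The *classes* of $y$ at scale $\sigma$ are obtained by sorting the special vertices by $y$ and cutting at the gaps greater than $\sigma$. Given $\rho$, a vertex is *out-heavy* if it has at least $\rho$ links to its own class. It is *in-heavy* if it has at least $\rho$ links from its own class.

The *$\rho$-kernel* has the same special vertices, demands, and costly edges. Its links are:

a) the old links inside a class whose tail is not out-heavy or whose head is not in-heavy;

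b) all pairs inside a class from an out-heavy vertex to an in-heavy vertex;

c) all pairs from a higher class to a lower class.

Represent (b) by one auxiliary vertex per class, and (c) by a chain of auxiliary vertices. The kernel then has size $O(k\rho)$. If $\sigma\ge m\cdot err(y)$, it contains every old link. It may have negative cycles.

### 5.2. The algorithm

Put $\rho_1=\sqrt k$ and $\rho_{i+1}=\rho_i/N$. Level $0$ works on the given instance, and level $i\ge1$ on a $\rho_i$-kernel. By (3), fix a moderate $P_0\ge m$ such that two potentials of error at most $\alpha$ differ by at most $P_0\alpha/4$. The moderate numbers $R_i$ are chosen below.

**Algorithm 2.** *One iteration at level $i$.*

1. Let $\alpha=err(y)$ and $\sigma=P_0\alpha$. Form the classes of $y$ at scale $\sigma$.
2. If $\rho_{i+1}>1$, build the $\rho_{i+1}$-kernel. Starting from $y$, run $\lceil N\rceil$ iterations at level $i+1$ on it, and let $y'$ be the result.
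3. If $\rho_{i+1}\le1$, choose a spanning tree on the classes from the costly edges with $|c_y|\le\sigma$. Let $y'$ be constant on each class and tight on this tree.
4. Replace $y$ by $y'$ if $y'$ has smaller error. Then refine $y$ by $R_i$, leaving it unchanged if refinement fails. □

The tree in Step 3 exists, because the support of an $\alpha$-optimal flow is connected and its links lie inside classes.

We measure progress with the fixed potential $y^*$. Summing over its classes $Q$ at scale $\sigma$, let
$$\Phi(\sigma)=\sum_Q|Q|\log_2|Q|+\#\{\text{costly }e:\ c_{y^*}(e)\le\sigma\}.$$
This function is nondecreasing, and is $O(k\log k)$.

**Lemma 5.1.** For suitable $R_i$ there are moderate $P_i$ with the following property. Suppose that $y^*$ has error $\nu$ in the instance at level $i$, and that $j$ iterations take the error of $y$ from $\alpha$ to $\beta$. Then
$$\beta\le P_i\nu\quad\text{or}\quad\Phi(P_i\alpha)-\Phi(\beta)\ge j\rho_{i+1}.$$

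*Proof.* We use induction from the deepest level. Consider one iteration with $\alpha>\nu$, so that $\|y-y^*\|_\infty\le\sigma/4$. Each class of $y$ then lies inside a class of $y^*$ at scale $2\sigma$. Let $\alpha'$ be the error of $y'$ at level $i$. We claim that, for a moderate $P$ independent of $R_i$,
$$\alpha'\le P\nu\quad\text{or}\quad\Phi(P\alpha)-\Phi(\alpha'/P)\ge\rho_{i+1}.\tag{4}$$

Suppose that Step 3 is used. Let $\nu'$ be the maximum of the $y^*$-diameters of the classes and the $y^*$-slacks of the tree edges. Then $\|y'-y^*\|_\infty\lesssim\nu'$, so $\alpha'\lesssim\nu+\nu'$. If $\nu'>0$, then at scale $\nu'/m$ a class has split or a tree edge has ceased to count in $\Phi$. This gives (4).

Suppose that Step 2 is used. The potential $y^*$ satisfies the links of type (c). Let $\nu'\ge0$ be its largest violation of a link of type (b). In the kernel, $y^*$ has error $\lesssim\nu+\nu'$, and $y$ has error $\lesssim\alpha$. Let $\beta'$ be the error of $y'$ in the kernel. By (3), $\alpha'\lesssim\beta'+\nu+\nu'$.

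If $\beta'$ exceeds $\nu+\nu'$ by a large enough moderate factor, then $\alpha'\lesssim\beta'$, and the induction hypothesis gives (4). Otherwise $\alpha'\lesssim\nu+\nu'$, and we may assume $\nu'>4m\nu$.

Let $(u,v)$ be the link violated by $\nu'$. In its class, the $\rho_{i+1}$ or more out-neighbors of $u$ have $y^*\le y^*_u+m\nu$. The $\rho_{i+1}$ or more in-neighbors of $v$ have $y^*\ge y^*_v-m\nu$. These two sets are at least $\nu'/2$ apart. At scale $\nu'/m$, a gap therefore divides the class into two parts, each of size at least $\rho_{i+1}$. This lowers $\Phi$ by at least $\rho_{i+1}$, which proves (4).

Take $R_i=2mP^2$ and $P_i=mR_i$. The error never increases. So if some iteration has $\alpha\le\nu$, or $\alpha'\le P\nu$, or a failed refinement, then $\beta\le P_i\nu$. Otherwise each iteration ends with an error $\alpha^+\le\alpha'/P^2$. Then $\Phi(P\alpha)-\Phi(P\alpha^+)\ge\rho_{i+1}$, and these inequalities add up. □

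*Proof of Theorem 5.1.* Start from $y=0$. At level $0$ we have $\nu=0$, so the error reaches zero after $O(\sqrt k\log k)$ iterations. Level $i\ge1$ thus has $\hat O(k/\rho_i)$ iterations in all.

Each of these takes time $\hat O(k\rho_i)$, excluding deeper levels. This includes building the next kernel, since after sorting we can enumerate the neighbors of types (b) and (c) in a given class directly. These levels therefore take time $\hat O(k^2)$.

At level $0$ each iteration takes time $\hat O(M)$, apart from finding the links of type (a). For that, first contract the strong components of the auxiliary subgraph. In each iteration, put each auxiliary vertex in the class of the special vertex that gave it its value. In a separate copy of the zero-cost graph, permanently delete the edges between classes. Successive partitions refine one another, so every link inside a class survives.

Estimate the number of links leaving each special vertex by Cohen's method. Declare the vertex out-heavy if the estimate is at least $2\rho_1$. It then has at least $\rho_1$ links, which is all that Lemma 5.1 uses. Otherwise it has at most $4\rho_1$ links. We list them by a depth-first search that stores, at each auxiliary vertex visited, the union of the lists of its successors.

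A list is computed only once, and is later filtered by class. All lists together thus cost $O(M\rho_1)$. Entering links are treated in the same way. □

## 6. The General Balancing Problem

Add a root, and fix an optimal pair $(x^*,y^*)$ with slack $s^*$. To *contract* edges known to have $s^*_e=0$, add a tension that makes their costs zero, merge their ends, add the demands, and drop the loops. The remaining entries of $x^*$ and $s^*$ stay optimal.

We contract until all demands are zero. Then we take any potential with nonnegative slacks, by Theorem 3.2, and undo the contractions. The result is feasible. It differs from $y^*$ by a constant on each merged set, and each such set has total demand zero, so it is optimal. Theorem 3.1 gives a flow on its tight edges.

### 6.1. Rounds and stages

Put $k=\lceil m^{1/2}\rceil$ and $S=\lceil m^{3/4}\rceil$. When the costs are nonnegative, the *height* of an edge is the least $t$ such that the edge lies on a directed cycle with all costs at most $t$. All heights can be computed in time $O(m\log m)$ [Tarjan, 1983]. Note that $c_e\le height(e)$ and $s^*_e\le m\cdot height(e)$.

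During a round, each edge is *waiting*, *discarded*, or in a set $U$.

**Algorithm 3.** *One round.*

1. Make the costs nonnegative by Theorem 3.2, and compute the heights. Let $\delta$ be the $k$-th largest $|d_v|$, or zero if there are fewer than $k$ vertices. The *terminals* are the vertices with $|d_v|>\delta$. Let all edges wait, and set $U=\emptyset$, $\Delta=\delta$, $\alpha=\infty$.
2. Let $E'$ consist of the $\max(S,|U|)$ highest waiting edges, or of all of them if there are fewer. Let $\ell$ be the greatest height of any other waiting edge, or zero if there is none. Put $\beta=m^6\ell$. Form the graph $H$ with edges $U\cup E'$ by identifying the ends of every other waiting edge.
3. Find a maximum flow in $H$ from the supplies of the terminals to their demands. Let $d'$ be its net inflow.
4. Find a number $\alpha'$ with $\beta\le\alpha'\le\alpha$, and an $\alpha'$-optimal pair $(x,y)$ for $(H,d')$. If $|U|\le S$, use Section 6.2, which may also remove edges from $H$. Otherwise use Section 6.3.
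5. Prune $H$ with this pair and $\theta=m^3\Delta$. If $\alpha'>\beta$, the edges of $E'$ of height at most $\alpha'/m^6$ go on waiting. Of the other edges of $U\cup E'$, those still in $H$ form the new $U$, and the rest are discarded. Set $\alpha=\alpha'$ and $\Delta\leftarrow m^5\Delta$. If $\alpha>0$, go to Step 2.
6. In the full graph, including the discarded edges, contract $U$ and the waiting edges.
7. While $D=\max|d_v|$ is positive and at least $\delta$, do the following. Round the demands to multiples of $D/m^3$, keeping their sum zero. Solve by Theorem 3.2, and contract the edges with flow greater than $D/4m$. □

Steps 2–5 form a *stage*. A stage is *small* if it begins with $|U|\le S$, and *large* otherwise. It is *complete* if $\alpha'=\beta$. Between stages,
$$height(e)\le\alpha/m^6\ \text{ for waiting }e,\qquad height(e)\ge\alpha/m^6\ \text{ for }e\in U.\tag{5}$$
A record of the unions of edges in order of height lets us build $H$ in time nearly linear in its size plus $k$.

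Across an identified edge, $y^*$ changes by at most $m\ell$. Hence on $H$,
$$c-s^*\ \text{ is }(0,2m^2\ell)\text{-sparse}.\tag{6}$$

The only removals in Step 4 will be prunings with threshold zero, using pairs whose error bound is at least $\beta$.

**Lemma 6.1.** After every stage:

i) no edge with $x^*_e>\Delta$ has been discarded;

ii) every edge of $U$ is a forward edge of a closed walk in the full graph whose edges have $s^*\le5m^2\alpha$, and whose backward edges have $x^*>m\delta$.

*Proof.* Let $\Delta$ have its value at the start of the stage. By (i) for the preceding stage, the net inflow of $x^*$ on $H$ is within $O(m\Delta)$ of the terminal demands in $\ell_1$ distance. Hence it is also within $O(m\Delta)$ of $d'$.

Let $(x^\circ,y^\circ)$ be optimal for $(H,d')$. Let $x^\dagger$ be $x^\circ$ plus the cycles in a conformal decomposition of $x^*-x^\circ$. Then $x^\dagger$ is a flow for $d'$, and $|x^\dagger_e-x^*_e|=O(m\Delta)$.

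By (6), each of these cycles costs at most $2m^3\ell$, so $(x^\dagger,y^\circ)$ is $\beta$-optimal. By Lemma 4.1(ii), Step 4 removes no edge in the support of $x^\dagger$, and Step 5 keeps every edge with $x^\dagger_e>2m^4\Delta$. This proves (i).

For (ii), first let $f$ have $x_f>\theta$. If $x^\dagger_f>\theta/2$, then $x^*_f>m\delta$ and $s^*_f=0$. Otherwise $f$ is a forward edge of a conformal cycle of $x-x^\dagger$ of value greater than $\theta/2m$. The backward edges of this cycle have $x^*>m\delta$, and hence $s^*=0$. Measured by $y$, the cycle costs at most $m\alpha'$. By (6), all its edges have $s^*\le2m\alpha'$.

Now take the cycle that kept an edge of $U$ in Step 5. It costs at most $2m^2\alpha'$, and its backward edges are edges $f$ as above. So all its edges have $s^*\le5m^2\alpha'$. Where necessary, replace a backward edge $f$ by the rest of its conformal cycle. Finally, an identified edge can be crossed in either direction along a directed cycle of cost at most $m\ell$. This gives the required walk. □

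**Lemma 6.2.** A round contracts only edges with $s^*_e=0$. Unless it is the last round, it reduces the number of vertices by at least $k/2$. If an edge belongs to $U$ after a stage that ends with the value $\alpha$, its height in all later rounds is $\lesssim\alpha$. In a round with $j$ stages, Step 7 takes time $\hat O(jm)$.

*Proof.* In Step 6 we have $\alpha=0$, so (5) and Lemma 6.1(ii) show that the contracted edges are tight. By Lemma 6.1(i), all demands are then at most $m\Delta=m^{5j+1}\delta$ in absolute value.

In Step 7, let $x$ be the computed flow, and let $x_e>D/4m$. The rounding error is at most $2D/m^2$. So either $x^*_e>0$, or $e$ is a forward edge of a conformal cycle of $x-x^*$. Such a cycle has cost at most zero, since $x$ is optimal, and its backward edges are tight. Thus $s^*_e=0$ in both cases.

Each repetition of Step 7 at least halves $D$, so there are $O(j\log m)$ repetitions. If $\delta=0$, all demands end at zero. Otherwise they end below $\delta$, so each of the $k$ vertices with the largest demands has been merged.

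After the round, the paths in a decomposition of $x^*$ carry at most $m\delta$ in total. An edge with $x^*_e>m\delta$ has therefore become a loop, or lies on a directed cycle of tight edges. So the walk in Lemma 6.1(ii) can be made directed. Its cost is the sum of its values of $s^*$, which gives the claim about heights. □

### 6.2. Small stages

The *pair graph* is an undirected multigraph on the terminals. It has one edge, called a *pair*, for each ordered pair $(u,v)$ of distinct terminals such that $u$ reaches $v$ in $H$. The *strength* $\kappa(p)$ of a pair is the largest $\kappa$ such that $p$ lies in a $\kappa$-edge-connected subgraph [Benczúr and Karger, 2015].

**Lemma 6.3.** In time nearly linear in $|H|+k$, we can draw a set $T$ of $O(k)$ pairs that connects each component of the pair graph, with $\Pr[p\in T]=O(\log^2m)/\kappa(p)$.

*Proof.* Use $O(\log m)$ Borůvka steps. In each step, every current component that has a pair leaving it chooses one, as follows.

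Number the components. For each bit position, bit value, and direction, apply Cohen's method to the terminals whose component number has that value in that position. A component chooses one of its terminals, a position, and a direction, with probability proportional to the estimated number of partners with the opposite bit. It then takes a uniformly random such partner.

Every pair leaving the component is counted between $1$ and $\log_2m$ times. If $p$ leaves the component, then at least $\kappa(p)$ pairs do. So the component chooses $p$ with probability $O(\log m)/\kappa(p)$. □

**Algorithm 4.** *Step 4 of a small stage.*

1. Draw $T$. By Theorem 3.2, solve the instance on $H$ that has a unit supply at $u$ and a unit demand at $v$ for each $(u,v)\in T$. Let $y'$ be the potential.
2. Refine $y'$, for the demands $d'$, by a large moderate $R$. This gives an $\alpha''$-optimal pair, where $\alpha''=err(y')/R$.
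3. If $\alpha''\le\beta$, return this pair with $\alpha'=\beta$. Otherwise prune $H$ with it, using threshold zero, and go to Step 1. □

Refinement cannot fail, since the costs are nonnegative.

**Lemma 6.4.** In one round, the expected number of prunings in Algorithm 4 is $O(k\log^3m)$.

*Proof.* Before $T$ is drawn, fix an optimal pair $(x^\circ,y^\circ)$ for the current $(H,d')$, with $x^\circ$ acyclic. The *key* of a pair $(u,v)$ is the least total $y^\circ$-slack of a path from $u$ to $v$. Let $g$ be the largest key in $T$.

The paths that define the keys of $T$ form a flow for the instance of Step 1. Its cost is within $|T|g$ of optimal, so each of these paths has $y'$-slack at most $|T|g$. Hence $y'-y^\circ$ varies by $\lesssim g$ on each component of the pair graph. Since $x^\circ$ is a sum of paths between terminals, $err(y')\lesssim g$.

If we prune, then $g>0$. By Lemma 4.1(iii), for $R$ large enough, every edge kept has $y^\circ$-slack less than $g/m$. All pairs with key at least $g$ therefore disappear.

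Order the pairs by decreasing key. Take the longest prefix whose probability bounds from Lemma 6.3 sum to at most $1/2$. With probability at least $1/2$, the set $T$ misses this prefix. A pruning then removes the prefix and the next pair, and these have $\sum1/\kappa(p)=\Omega(1/\log^2m)$.

Small stages are complete, so over the small stages of a round the pair graph only loses pairs. Consider the pairs that had strength at most $\kappa$ when they were removed. They contain no $(\kappa+1)$-edge-connected subgraph, as its first pair to be removed would have had greater strength. So there are at most $\kappa k$ of them. The sum of $1/\kappa(p)$ over all removals is therefore $O(k\log k)$, and the lemma follows. □

### 6.3. Large stages

Apply Lemma 3.5 to the costs of $H$, with unit weights and $t=k$. It gives equivalent costs $h'$ and a set $F$ of $k\cdot m^{o(1)}$ edges. Let $\tau$ be the largest $|h'_e|$ outside $F$. Let $R$ be a moderate number, chosen below.

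If $m\tau\le\alpha/R$, give the edges of $F$ cost $h'_e+m\tau$ and all other edges cost zero. There is no negative cycle. Theorem 5.1 yields a pair that is $m\tau$-optimal for the true costs.

Otherwise, round $h'$ up to multiples of $\alpha/R$. By (5), (6), Lemma 6.1(ii), and Lemma 3.5(i), we have $|h'_e|\lesssim\alpha$. So Theorem 3.1 applies, and yields an $(\alpha/R)$-optimal pair.

In both cases put $\alpha'=\max(\beta,\min(m\tau,\alpha/R))$. Since $k^2=O(S\sqrt k)$, the stage takes time $\hat O(|U|\sqrt k)$.

**Lemma 6.5.** For suitable $R$, the sum of $|U|$ over the starts of all large stages in all rounds is $O(m^2/k)$.

*Proof.* By Lemma 6.2 there are $O(m/k)$ rounds. A complete large stage either removes $|U|$ edges from the waiting set or is the last stage of its round. These stages contribute $O(m)$ per round. An edge leaves $U$ at most once per round, which also contributes $O(m)$ per round.

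It remains to count, for a fixed edge $e$, the incomplete stages that begin and end with $e\in U$. Let the $j$-th of these go from $\alpha_j$ to $\alpha'_j$. Then $0<\alpha'_j\le\alpha_j/R$.

In this stage, let $\sigma$ be the $(k+1)$-st largest value of $s^*$ in $H$. By (6) and Lemma 3.5(ii),
$$m^6\ell<\alpha'_j\le m\tau\le m^2(\sigma+2m^2\ell),$$
so $\sigma\ge\alpha'_j/2m^2$. All edges of $H$ have $s^*\lesssim\alpha_j$. Thus, for a moderate $P$ independent of $R$, more than $k$ edges have their value of $s^*$ in the interval
$$I_j=[\alpha'_j/P,\ P\alpha_j].$$

We may also take $P$ so that $\alpha_{j+1}\le P\alpha'_j$. Within a round this holds because $\alpha$ does not increase. Between rounds it follows from Lemma 6.2 and (5).

Take $R=P^2$. Then $\alpha'_{j+1}\le\alpha'_j/P$, and $I_{j+5}$ lies entirely below $I_j$. So each of the at most $m$ values of $s^*$ belongs to at most five intervals. There are at most $5m/k$ intervals for $e$, which proves the lemma. □

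**Theorem 6.1.** Every proper instance of Problem B can be solved in expected time $\hat O(m^{7/4})$.

*Proof.* Correctness follows from Lemma 6.2. There are $O(m/k)$ rounds, each with $O(m/S)$ small stages. By Lemma 6.5 there are $O(m^2/kS)$ large stages. Up to the factors hidden in $\hat O$, the costs are as follows.

- Steps 1, 6, and 7 of Algorithm 3 cost $m$ per stage, or $m^3/kS$ in all.
- By Lemma 6.4, the small stages cost $(m/k)(k+m/S)S$.
- By Lemma 6.5, the large stages cost $m^2/\sqrt k$.

Each of these is $O(m^{7/4})$. □

## 7. Minimum-Flow and Circulation Problems

*Proof of Theorem 1.1.* Apply the reduction of Section 2, and test feasibility by Theorem 3.1. A feasible instance is proper. Apply Theorem 6.1 with $J$ large enough in terms of $\varepsilon$. □

The final flow comes from Theorem 3.1 and is supported on a forest. It is therefore integral when the bounds are.

**Theorem 7.1.** Fix $\varepsilon>0$, and let the costs be nonnegative real numbers. Problems $F_i^{(0)}$ and $C_i^{(0)}$ can be solved in expected time $O(m^{7/4+\varepsilon})$ for $i=2,3$. The time is $O(m^{1+\varepsilon})$ if $i=1$, or if the bounds are integers and $L$ is polynomially bounded.

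*Proof.* For the flow problems, add a return edge from the sink to the source. The quantity to be minimized first is the flow on this edge or, for circulations, on the edges leaving a given origin. For $i=1$, give these edges cost one and all others cost zero, and use Theorem 3.1. For $i=2$, add $1+\sum_e cost(e)$ to their costs. Theorem 1.1 then covers $i=2,3$.

An acyclic optimal balancing flow puts at most $L$ units on each edge. If $L$ is polynomially bounded, we can therefore cap the remaining capacities at $L$ and use Theorem 3.2. □

The last case includes the directed Chinese-postman problem and the covering-paths problems with unit lower bounds. For these the bound covers the computation of the edge multiplicities. Writing out the tour or the paths takes additional time proportional to their length.

## 8. Conclusions

The minimum-cost circulation problem with arbitrary real data can be solved in a subquadratic expected number of operations. Table 1 compares the bounds. The entries in its last column are expected times.

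| PROBLEM | AHO AND LEE | THIS PAPER |
|---|---|---|
| $C_1^{(0)}$, $F_1^{(0)}$ | $mn\log n$ | $m^{1+\varepsilon}$ |
| $C_i^{(0)}$, $F_i^{(0)}$, $i=2,3$ | $m(m+n\log n)\log L$ | $m^{7/4+\varepsilon}$ |
| The same, with $l=1$ and integer $u$ | $m(m+n\log n)$ | $m^{1+\varepsilon}$ |
| The same, with $l=1$ and $u=\infty$ | $n(m+n\log n)\log(m/n)$ | $m^{1+\varepsilon}$ |

Table 1. Flow and circulation problems.

The algorithms are randomized, and the data structures on which they rest are not practical. We do not know whether the general problem can be solved in strongly polynomial time $m^{1+o(1)}$. The exponent $7/4$ comes from balancing the small stages against the two terms of Theorem 5.1, so that theorem is a natural place to look for an improvement.
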